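# Error bounds for affine variational inequalities characterize second-order cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a polyhedron, every affine variational inequality has a local Lipschitz error bound. We ask which curved sets come next. Consider a connected $C^\infty$ piece of the boundary of a convex set, and let $m\ge2$ be the largest number of nonzero principal curvatures on it. We prove that all affine variational inequalities, monotone or not, have local error bounds with exponent $1/(2m+2)$ on this piece if and only if the set is locally defined there by one second-order cone constraint. Otherwise some problem admits no exponent larger than $1/(3m)$. In particular, for $n\ge3$, ellipsoids are the only smooth convex bodies in $\mathbb R^n$ with exponent $1/(2n)$. For a generic smooth body the worst exponent is $O(n^{-2})$.

*Keywords:* Hölder error bound; Variational inequality; Second-order cone; Characterization of ellipsoids

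## 1. Introduction

Convergence rates of splitting and projection methods are usually derived from error bounds. For a closed convex set $X\subset\mathbb R^n$, the affine variational inequality (AVI) asks for $x^*\in X$ with
$$\langle x-x^*,Mx^*+q\rangle\ge0\quad\forall x\in X.\tag{1}$$
Let $X^*$ be its solution set and $r(x)=\|x-[x-Mx-q]_X\|$ its projection residual. A local error bound of *order* $N$, or exponent $1/N$, holds at $x^*\in X^*$ if for some $c>0$
$$\operatorname{dist}(x,X^*)\le c\,r(x)^{1/N}\quad\text{for all }x\text{ near }x^*.\tag{2}$$

Luo and Tseng (1992) [10] proved (2) with $N=1$ for every polyhedron and all $M,q$. Guo, Zhang and Ren (2017) [5] passed to second-order cone (SOC) constraints. They gave a sufficient condition for $N=1$, and a Hölder bound under a full row rank assumption. The latter rests on estimates for polynomial systems such as [8], whose exponents are exponentially small in the number of variables. Further conditions for Lipschitz bounds are due to Ye and Zhou [14].

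Sharp exponents are known for several prescribed sets. Conic feasibility problems are treated in [9,12], and quadratic minimization over balls, spheres and quadrics in [6], [1] and [13], respectively. These works start from a set and compute an exponent.

In this paper we ask whether the exponent determines the set. Are the SOC constraints of [5] only a convenient next case after polyhedra, or are they the best curved case?

Assume throughout that $X$ has interior points. For $\Sigma\subset X$, let $\omega(X,\Sigma)\in[1,\infty]$ be the infimum of the $N\ge1$ such that (2) holds for all $M,q$ at all solutions in $\Sigma$. Put $\omega(X)=\omega(X,X)$. The matrix $M$ need not be symmetric or monotone. A *smooth piece* is a connected, relatively open subset $\Sigma$ of $\operatorname{bd}X$ that is a $C^\infty$ hypersurface. Its *rank* $m$ is the largest number of nonzero principal curvatures at its points. For $m\ge2$ we prove that

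- $2m+1\le\omega(X,\Sigma)\le2m+2$ if $X$ is locally defined along $\Sigma$ by one SOC constraint;
- $\omega(X,\Sigma)\ge3m$ otherwise, and $\omega(X,\Sigma)\ge3m+1$ if $m$ is also even.

Thus an arbitrarily small smooth deformation of an ellipsoid in $\mathbb R^n$, $n\ge3$, makes the order jump unless the result is again an ellipsoid. We also show that $\omega(X)\ge\lfloor(n+1)^2/2\rfloor-1$ on an open dense set of smooth convex bodies. To our knowledge, neither the characterization nor these lower bounds have appeared before.

The proofs borrow bifurcation from a simple eigenvalue [2], the Banach algebra proof of Weierstrass division, and the Maschke–Pick–Berwald characterization of quadrics (see [11]). The number $2n$ is also familiar as the Euclidean distance degree of a general quadric [3].

Section 2 contains two examples. The upper bound is proved in Section 3, and Section 4 constructs highly degenerate solutions over a given set. The main theorems are in Section 5, followed by a short conclusion.

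## 2. Two examples

The first example shows that the order $2m+2$ occurs.

**Example 2.1.** Let $X$ be the unit ball, with $n$ even, and put $\chi(t)=t^n+t^{n-2}+1$. The polynomial $\chi^2-t^{2n}$ is positive and has degree $2n-2$. Hence it equals $\sum_{i=1}^np_i^2$ for some basis $p_1,\dots,p_n$ of the polynomials of degree less than $n$. Let $x(t)=p(t)/\chi(t)$. Since $\chi,p_1,\dots,p_n$ span the polynomials of degree at most $n$, there are $M,q$ with
$$Mx(t)+q=-(1+t)x(t).$$
If $v^T(M+I)=0$, then $t\,v^Tp(t)=-(v^Tq)\chi(t)$, which forces $v=0$. So $M+I$ is invertible, $x'(0)\ne0$, and all solutions near $x(0)$ lie on this curve.

As $1-\|x(t)\|^2=t^{2n}/\chi(t)^2$, the solution $x(0)$ is isolated. Moreover, $r(x(t))=1-\|x(t)\|=O(t^{2n})$. Thus $\omega(X)\ge2n$.

The second example shows that the characterization needs $m\ge2$.

**Example 2.2.** Let $X=\{x\in\mathbb R^2\mid x_2\ge e^{x_1}\}$ and $F(x)=Mx+q$. For $x$ near a solution, put $z=[x-F(x)]_X$ and $r=r(x)$. Then $-F(z)$ is within $O(r)$ of the normal cone at $z$.

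If $z$ is interior, then $F(z)=O(r)$. Since lines meet the boundary with multiplicity at most two, $\operatorname{dist}(z,X^*)=O(r^{1/2})$.

If $z=(t,e^t)$, then $\psi(t)=\langle F(z),(1,e^t)\rangle=O(r)$, and $\psi$ is a combination of $1,t,e^t,te^t,e^{2t}$. If $\psi\not\equiv0$, its zeros have multiplicity at most four. If $\psi\equiv0$, then $F=c(-x_2,1)$ with $c\ge0$, and every boundary point is a solution. Hence $\omega(X)\le4=2m+2$, although the boundary is not a conic.

## 3. A local Hölder error bound for one SOC constraint

### 3.1. Preliminary

Let $Q_d=\{(w_0,\bar w)\in\mathbb R^d\mid w_0\ge\|\bar w\|\}$, where $d\ge3$. Put $J=\operatorname{diag}(1,-I)$, $G(w)=w^TJw$ and
$$C=\{(w,y)\in Q_d\times Q_d\mid\langle w,y\rangle=0\}.$$
For $0\ne w\in Q_d$, we have $(w,y)\in C$ exactly when $y=\lambda Jw$ with $\lambda\ge0$ and $\lambda G(w)=0$. We write $a\lesssim b$ for $a=O(b)$ and use three facts.

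**(F1)** If $G$ is a quadratic form on a finite-dimensional space, every $v$ is within $O(|G(v)|^{1/2})$ of a zero of $G$. Indeed, write $G=\|v_+\|^2-\|v_-\|^2$ and shorten the longer part.

**(F2)** Let $P(s)=P_0+sP_1$ have $d$ columns and a $k$-dimensional kernel for small $s\neq0$. Let $j\ge0$ be the largest size of a Jordan block at $s=0$ in its Kronecker form [4, Ch. XII]. That form provides a polynomial $d\times k$ matrix $U(s)$, of rank $k$ for all $s$, with $P(s)U(s)=0$. If $D$ is the sum of its column degrees, then $k+D+j\le d$, and
$$\operatorname{dist}(w,\operatorname{im}U(s))\lesssim|s|^{-j}\|P(s)w\|\quad\text{for small }s\ne0.$$

**(F3)** A real symmetric matrix that is analytic in one real parameter has an analytic orthogonal diagonalization (Rellich; see [7, Ch. II, §6]).

### 3.2. The error bound

**Lemma 3.1.** *Let $L\subset\mathbb R^{2d}$ be an affine subspace meeting $C$. On bounded subsets of $C$,*
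$$\operatorname{dist}(\zeta,C\cap L)^{2d-2}\lesssim\operatorname{dist}(\zeta,L).$$

**Proof.** If $0\notin L$, write $L=\operatorname{span}L\cap\{\ell=1\}$ with $\ell$ linear. A point $\zeta'\in C\cap\operatorname{span}L$ close to $L$ can be replaced by $\zeta'/\ell(\zeta')\in C\cap L$. So we may assume that $L$ is linear and, by homogeneity, that $\|\zeta\|=1$.

Suppose the claim fails along a sequence $\zeta=(w,y)\to(w^*,y^*)\in C\cap L$. With $\delta=\operatorname{dist}(\zeta,C\cap L)$ and $\varepsilon=\operatorname{dist}(\zeta,L)$, we have $\delta\to0$ and
$$\varepsilon=o(\delta^{2d-2}).\tag{3}$$
By symmetry assume $w^*\ne0$. Then $y=(\lambda^*+s)Jw$ with $s\to0$. Substituting this into the equations of $L$ gives a pencil with $\|P(s)w\|\lesssim\varepsilon$. Note that
$$\delta\lesssim\|w-w'\|+|s-s'|\quad\text{if }s'\in\{0,s\},\ P(s')w'=0,\ G(w')=0.\tag{4}$$

If $y=0$ along a subsequence, then $s=\lambda^*=0$, and $G(w')\ge0$ suffices in (4). Projecting $w$ onto $\ker P_0$ and applying (F1) if necessary gives $\delta^2\lesssim\varepsilon$, contrary to (3).

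So we may assume $G(w)=0$. The same projection gives $\delta^2\lesssim|s|+\varepsilon$, hence $\delta^2\lesssim|s|$. Put $\eta=\varepsilon|s|^{-j}$, so that $\eta\lesssim\varepsilon\delta^{-2j}$.

*Case 1: $k=0$.* By (F2), $\eta\gtrsim1$, so (3) forces $j=d$. Then $\ker P_0=\mathbb Rw^*$, on which $G$ vanishes. Hence $\delta\lesssim|s|$ and $\varepsilon\gtrsim\delta^d$, a contradiction.

*Case 2: $k\ge1$ and $j=d-1$.* Then $k=1$, $D=0$, and $U$ is a constant vector $e$ with $P_0e=P_1e=0$. We have $w=ce+O(\eta)$ and $\eta\to0$. Thus $G(e)=0$, and $\delta\lesssim\eta$ by (4). Also
$$\|P_0w\|\lesssim\varepsilon+|s|\eta\lesssim\varepsilon\delta^{-(2d-4)}=o(\delta^2).$$
Now (F1) on $\ker P_0$ and (4) give $\delta\lesssim|s|$. Again $\varepsilon=\eta|s|^{d-1}\gtrsim\delta^d$.

*Case 3: $k\ge1$ and $j\le d-2$.* Here $\eta=o(\delta^2)$. Applying (F3) to $U^TJU$ gives an analytic basis $e_i(s)$ of $\operatorname{im}U(s)$ with $G(\sum c_ie_i(s))=\sum h_i(s)c_i^2$.

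The product of those $h_i$ that are not identically zero is a sum of principal minors of $U^TJU$. It is therefore a nonzero polynomial of degree at most $2D$, and each such $h_i$ satisfies $|h_i(s)|\gtrsim|s|^{2D}$. Write
$$w=\sum c_ie_i(s)+O(\eta),\qquad\beta:=\sum h_i(s)c_i^2=O(\eta).$$
Using (F1) in the variables $|h_i(s)|^{1/2}c_i$, we obtain
$$\delta^2\lesssim\eta|s|^{-2D}.\tag{5}$$

Let $I=\{i\mid h_i(0)\ne0\}$. If $|h_i(s)|c_i^2\ge|\beta|$ for some $i\in I$, changing this $c_i$ by $O(\eta^{1/2})$ makes $\beta$ zero. Otherwise $c_i=O(\eta^{1/2})$ for all $i\in I$, and we use (4) with $s'=0$ and $w'=\sum_{i\notin I}c_ie_i(0)$. In both cases $\delta\lesssim\eta^{1/2}+|s|$, so $\delta\lesssim|s|$.

If $k\ge2$, then $D+j\le d-2$, and (5) gives $\varepsilon\gtrsim\delta^{2+j+2D}\ge\delta^{2d-2}$.

If $k=1$, then $|c_1|\gtrsim1$. Also $h_1\not\equiv0$, since otherwise $\delta\lesssim\eta$. Hence $\eta\gtrsim|s|^{2D}$ and $\varepsilon\gtrsim\delta^{j+2D}\ge\delta^{2d-2}$. Both conclusions contradict (3). $\square$

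**Theorem 3.2.** *Suppose that near $x^*\in X^*$ the set $X$ coincides with $\{x\mid Ax-b\in Q_d\}$, and that $A\bar x-b\in\operatorname{int}Q_d$ for some $\bar x$. Then (2) holds with $N=2d-2$.*

**Proof.** Near $x^*$, both $X^*$ and $r$ depend only on the part of $X$ near $x^*$. So we may assume that the two sets are equal. For $z=[x-Mx-q]_X$, the KKT conditions give $y$ with
$$(Az-b,y)\in C,\qquad Mz+q-A^Ty=(I-M)(x-z).$$
The identity $\langle y,A\bar x-b\rangle=\langle A^Ty,\bar x-z\rangle$ shows that $y$ is bounded for $x$ near $x^*$.

Let $W=\{(z,y)\mid Mz+q=A^Ty\}$, and let $L$ be its image under $(z,y)\mapsto(Az-b,y)$. Our pair $(z,y)$ is within $O(r(x))$ of $W$. By Lemma 3.1 its image is within $O(r(x)^{1/N})$ of a point of $C\cap L$. Since $W\to L$ is affine and onto, that point has a preimage $(z',y')$ within $O(r(x)^{1/N})$ of $(z,y)$. Finally, $z'\in X^*$. $\square$

## 4. Degenerate solutions on a curved boundary

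### 4.1. Preliminary

Let $f(y)=\frac12\|y\|^2+O(\|y\|^3)$ be smooth near $0\in\mathbb R^m$. For complex vectors, $u\cdot v$ denotes the bilinear product $u^Tv$.

Let $\tau$ be a simple eigenvalue of a real matrix $B$, with right and left eigenvectors $p,p^*$ such that $p^*\cdot p=1$. The equation
$$t\nabla f(y)=By\tag{6}$$
has a unique formal *branch* $t=\tau+O(s)$, $y=sp+O(s^2)$ with $p^*\cdot y=s$. This follows by dividing (6) by $s$ and applying the implicit function theorem, as in [2]. The branch converges when $f$ is a polynomial.

On the branch at an eigenvalue $\tau_j$, write
$$f(y(s))=\sum_{l\ge2}\beta_{j,l}(B)s^l.$$
Each coefficient is analytic in $B$ and involves only finitely many Taylor coefficients of $f$.

We say that $B_0$ has *type* $(k_1,\dots,k_\nu)$, where $\nu=\lfloor m/2\rfloor$ and $k_j\ge2$, if:

1. $B_0$ has $\nu$ distinct eigenvalues $\tau_1,\dots,\tau_\nu$ in the open upper half-plane;
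2. $\beta_{j,l}(B_0)=0$ for $l<k_j$, and $\beta_{j,k_j}(B_0)\ne0$;
3. the map $B\mapsto(\beta_{j,l}(B))_{j\le\nu,\,2\le l<k_j}$, from real matrices to complex vectors, is a submersion at $B_0$.

These conditions do not depend on the parametrization of the branches. Denote the remaining eigenvalues by $\tau_{\nu+1},\dots,\tau_m$, and give conjugate eigenvalues the same $k_j$. For odd $m$ there is one real eigenvalue. It has $\beta_{j,2}=\|p\|^2/2>0$, and we give it $k_j=2$.

### 4.2. The construction

The next result adds up the orders of these complex branches at a single real solution.

**Proposition 4.1.** *Suppose that, in affine coordinates, $X$ is given near a boundary point by $z\ge\varphi(y,w)$, with $\varphi$ smooth near $0$ and $\varphi(y,0)=f(y)$. The variable $w$ may be absent. Let $B_0$ have type $(k_1,\dots,k_\nu)$, and put*
$$N=1+\sum_{j=1}^mk_j.$$
*Then some AVI over $X$ has an isolated solution on $\operatorname{bd}X$, as close to the given point as desired, at which no error bound of order less than $N$ holds. Such a solution also exists for every convex set whose local defining function is sufficiently $C^\infty$-close to $\varphi$.*

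**Proof.** In Steps 1–3, $f$ is a polynomial. For real parameters $\theta=(B,a,\ell)$ near $\theta_0=(B_0,0,0)$, consider the function $\psi=f(y)+\ell\cdot y$ on the complex curve
$$t\nabla f(y)=By+a.\tag{7}$$
We shall make $\psi$, as a function of $t$, approximate a small multiple of a prescribed rational function. Fix a number $t_0>0$ that is not an eigenvalue of $B_0$. All choices below are conjugate at conjugate eigenvalues and real at the real one.

*Step 1: a normal form near $(\tau_j,0)$.* Let $p_j,p_j^*$ be the eigenvectors of $B_0$, and put $s=p_j^*\cdot y$. Apply the projection $I-p_jp_j^{*T}$ to (7) and solve for $y$ in terms of $(t,s,\theta)$. What remains is the scalar equation
$$h(t,s;\theta):=p_j^*\cdot(t\nabla f(y)-By-a)=0.$$
At $\theta_0$ we have $h=(t-\tau_j)s+O(s^2)$. So $h$ has a nondegenerate critical point $(t_j(\theta),s_j(\theta))$. Call the critical value $-\alpha_j(\theta)$. If $a=0$, then $h(t,0)\equiv0$ and $\alpha_j=0$. Differentiating the critical value at $\theta_0$ gives $d\alpha_j=p_j^*\cdot da$.

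By the Morse lemma with parameters, $\{h=-\alpha_j\}$ consists of two transversal curves. One of them is a graph $s=\sigma(t;\theta)$, with $\sigma=0$ when $a=0$. Put $u=t-t_j(\theta)$, and let $v$ be $s-\sigma$ multiplied by a suitable nonvanishing function of $(t,\theta)$. Then
$$h=uv+O(v^2)-\alpha_j.\tag{8}$$

We next divide $\psi$ by $h$. Use the norm $\|\sum c_{il}u^iv^l\|=\sum|c_{il}|(2\rho)^i\rho_1^l$. Take $\rho$ small, then $\rho_1$ small, and then $\theta$ near $\theta_0$, so that $\|uv-h\|\le\rho\rho_1$.

Every series $g$ is uniquely of the form $A(u)+b(v)+uv\,\mathcal Dg$ with $b(0)=0$, and $\|\mathcal Dg\|\le\|g\|/(2\rho\rho_1)$. So $g\mapsto(uv-h)\mathcal Dg$ has norm at most $1/2$. Iterating this decomposition gives
$$\psi\equiv A_j(u;\theta)+\sum_{l\ge1}b_{j,l}(\theta)v^l\pmod h,\tag{9}$$
with analytic dependence on $\theta$.

*Step 2: the coefficients can be prescribed.* For $a=0$, the curve $v=0$ is $y=0$, so $A_j=0$. The other component of $\{h=0\}$ is the branch of (6), with $v$ as a parameter. Hence the $b_{j,l}$ are then the Taylor coefficients of $\psi$ on that branch. In particular $b_{j,k_j}(\theta_0)\ne0$, and this number is positive at the real eigenvalue. Define
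$$\Psi(\theta)=(\alpha_j,b_{j,1},\dots,b_{j,k_j-1})_{\operatorname{Im}\tau_j\ge0},$$
where the components at the real eigenvalue are real.

We have $\Psi(\theta_0)=0$, and the derivative of $\Psi$ at $\theta_0$ is block triangular:

- The $\alpha_j$ vanish for $a=0$, and $d\alpha_j=p_j^*\cdot da$.
- The $b_{j,1}$ vanish for $a=\ell=0$, and their derivatives in $\ell$ are nonzero multiples of $p_j\cdot d\ell$.
- For $a=\ell=0$, the remaining components are submersive in $B$ by condition 3.

The first two blocks are invertible, because the left and the right eigenvectors form bases. Thus $\Psi$ has a smooth local right inverse taking $0$ to $\theta_0$.

*Step 3: approximation of rational functions.* Let $\mathcal R$ be the real vector space of functions $P(t)/\prod_{j=1}^m(t-\tau_j)^{k_j}$, where $P$ is a real polynomial of degree at most $N$. Its elements have the form
$$R(t)=\kappa t+\mu+\sum_{j=1}^m\sum_{l=1}^{k_j}c_{j,l}(t-\tau_j)^{-l}.$$
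Let $R_0$ have numerator $\pm(t-t_0)^N$. Then $\kappa$ and all $c_{j,k_j}$ are nonzero. If there is a real eigenvalue, choose the sign so that $c_{j,2}>0$ there.

On a small closed ball $\mathcal B\subset\mathcal R$ about $R_0$ these properties persist. So we can choose continuous roots $\gamma_j=(c_{j,k_j}/b_{j,k_j}(\theta_0))^{1/k_j}$, real at the real eigenvalue. For small $\varepsilon>0$, Step 2 gives $\theta=\theta(\varepsilon,R)$, continuous in $R\in\mathcal B$, such that
$$\alpha_j=\varepsilon^{1/k_j}\gamma_j,\qquad b_{j,l}=\varepsilon c_{j,l}\alpha_j^{-l}\quad(1\le l<k_j).\tag{10}$$
Here $\theta-\theta_0=O(\varepsilon^{1/k})$, where $k=\max k_j<N$.

We may assume that the discs $|t-\tau_j|\le\rho$ are disjoint and avoid $t_0$. On the Riemann sphere with their interiors removed, (7) has a unique small holomorphic solution $y(t)$. It satisfies $y(t)=O(\|a\|)$ and $y(\infty)=0$.

On the circle $|t-\tau_j|=\rho$, equation (8) gives $v=\alpha_j(1+o(1))/(t-\tau_j)$. By (9) and (10), on this circle
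$$\psi(y(t))=A_j(t-t_j(\theta);\theta)+\varepsilon\sum_{l=1}^{k_j}c_{j,l}(t-\tau_j)^{-l}+o(\varepsilon).$$
Apply Cauchy's formula in the exterior of the discs. The terms $A_j$ contribute nothing, being holomorphic inside their discs. Therefore
$$\Phi_R(t):=\varepsilon^{-1}\bigl(f(y(t))+\ell\cdot y(t)\bigr)+\kappa t+\mu\longrightarrow R(t)\tag{11}$$
as $\varepsilon\to0$, uniformly for $R\in\mathcal B$ and complex $t$ near $t_0$.

*Step 4: exact vanishing.* If $f$ is only smooth, choose $\theta(\varepsilon,R)$ using its Taylor polynomial of degree $2N$. Then define $y(t)$ and $\Phi_R$, for real $t$ near $t_0$, using $f$ itself. Where $\|y\|=O(\varepsilon^{1/k})$, the derivatives of the Taylor remainder up to order $N+1$ are $O(\varepsilon^{N/k})=o(\varepsilon)$. So (11) remains true for $N$-jets at $t_0$.

Let $\widehat\Phi_R$ be the unique element of $\mathcal R$ with the same $N$-jet at $t_0$ as $\Phi_R$. Fix $\varepsilon$ so small that $\|\widehat\Phi_R-R\|$ is less than half the radius of $\mathcal B$ for all $R\in\mathcal B$. Now replace (7) by
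$$t\nabla_y\varphi(y,w)=By+a,\qquad w=\delta t\nabla_w\varphi(y,w).\tag{12}$$
At $\delta=0$ this system has the nondegenerate solution $(y(t),0)$. For small $\delta>0$ we obtain a nearby solution curve $x(t)=(y(t),w(t),z(t))$, where $z=\varphi(y,w)$. Redefine $\Phi_R$ on this curve, with $z(t)$ in place of $f(y(t))$.

For small $\delta$, the continuous map $R\mapsto R_0+R-\widehat\Phi_R$ sends $\mathcal B$ into itself. This remains true after a small perturbation of $\varphi$. Brouwer's theorem gives $R$ with $\widehat\Phi_R=R_0$. For this $R$, the function $\Phi_R$ has a zero of order exactly $N$ at $t_0$.

*Step 5: the AVI.* Define the affine maps
$$T(x)=-\frac{z+\ell\cdot y+\varepsilon\mu}{\varepsilon\kappa},\qquad F(x)=(-By-a,\,-w/\delta,\,T(x)).$$
The normal cone $N_X$ is generated by $(\nabla\varphi,-1)$, and (12) gives
$$F(x(t))+t(\nabla\varphi,-1)=(0,0,T(x(t))-t)=(0,0,-\Phi_R(t)/\kappa).$$
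So $x^*=x(t_0)$ solves the AVI with map $F$.

A nearby solution lies on the boundary, since $F(x^*)\ne0$, and its multiplier $t=T(x)$ is near $t_0$. It satisfies (12) and $\Phi_R(t)=0$. Thus $x^*$ is isolated. Also $x'(t_0)\ne0$, because $T(x(t))$ has derivative $1$ at $t_0$. Consequently,
$$\operatorname{dist}(x(t),X^*)\gtrsim|t-t_0|,\qquad\operatorname{dist}\bigl(-F(x(t)),N_X(x(t))\bigr)\lesssim|t-t_0|^N.$$
Both estimates survive the return to the original coordinates, with $F$ transformed as a covector. The second distance bounds $r(x(t))$, since the projection is nonexpansive. $\square$

### 4.3. Matrices of prescribed type

Split $y$ into blocks $y_1,\dots,y_\nu\in\mathbb R^2$, followed by a scalar block if $m$ is odd. Let $f_j$ be the local minimum value of $f$ over $y_1,\dots,y_{j-1}$. It is a function of the last $m_j=m-2j+2$ variables. Let $f_{j,l}$ be its homogeneous Taylor term of degree $l$.

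The minimizer vanishes to second order. Hence $f_{j,2}=\frac12\|\cdot\|^2$, and $f_{j,3}$ is the restriction of the cubic term of $f$. Put $e=(1,-\mathrm i,0,\dots,0)/\sqrt2\in\mathbb C^{m_j}$.

**Lemma 4.2.** *Let $k_1,\dots,k_\nu\ge3$. Suppose that for each $j\le\nu$ the forms $f_{j,2},\dots,f_{j,k_j-1}$ vanish at $e$, their gradients at $e$ are linearly independent over $\mathbb C$, and $f_{j,k_j}(e)\ne0$. Then there is a matrix of type $(k_1,\dots,k_\nu)$.*

**Proof.** We may replace $f$ by a Taylor polynomial of high degree. Put
$$\Theta=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad\tau=1+\mathrm i,\qquad B_\varrho=\operatorname{diag}(\varrho^{-1}\Theta,\varrho^{-2}\Theta,\dots),$$
where $\Theta$ is replaced by $1$ in the scalar block.

For a real matrix $V$ near $I$, let $\tilde f=f\circ V$. The equation $t\nabla\tilde f(y)=B_\varrho y$ is equivalent to (6) with $B=V^{-T}B_\varrho V^{-1}$. With $t=\varrho^{-j}t'$, its blocks are
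$$t'\nabla_i\tilde f=\varrho^{j-i}\Theta y_i\quad(i\le j),\qquad\varrho^{i-j}t'\nabla_i\tilde f=\Theta y_i\quad(i>j).$$
At $(\varrho,V)=(0,I)$, the determinant of the linear part has a simple zero at $t'=\tau$. So the corresponding branch and its coefficients $\beta_{j,l}$ are analytic in $(\varrho,V)$ near $(0,I)$.

It suffices to verify conditions 2 and 3 at $(0,I)$, with $V$ as the variable. The implicit function theorem then gives them for small $\varrho>0$ and a suitable $V$ near $I$. The eigenvalues $\varrho^{-j}(\tau+o(1))$ satisfy condition 1.

At $\varrho=0$ the later blocks vanish and the earlier ones are critical. The system reduces to $t'\nabla g=\Theta y_j$, where $g(y_j)$ is the local minimum value of $\tilde f(y_1,\dots,y_j,0)$ over the earlier blocks. Write $y_j=\zeta e+\xi\bar e$. Then $t'g_\xi=\tau\zeta$ and $t'g_\zeta=\bar\tau\xi$, so the branch $\xi=\xi(\zeta)$ satisfies
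$$\tau\zeta g_\zeta=\bar\tau\xi g_\xi.\tag{13}$$

Let $g(\zeta,0)=\sum E_{j,l}\zeta^l$, and let $c\approx1$ be the coefficient of $\zeta\xi$ in $g$. If $l\ge3$ and $E_{j,2}=\dots=E_{j,l-1}=0$, comparison of the lowest terms in (13) gives
$$c\,\xi=\frac{l\tau E_{j,l}}{\bar\tau-\tau}\zeta^{l-1}+O(\zeta^l),\qquad\beta_{j,l}=\frac{\bar\tau+(l-1)\tau}{\bar\tau-\tau}E_{j,l}.$$
For $l=2$ the formula for $\beta_{j,2}$ holds up to $O(E_{j,2}^2)$. The numerator $\bar\tau+(l-1)\tau$ has real part $l$, so it is nonzero.

These formulas hold for arbitrary nearby Taylor coefficients of $g$. At $V=I$ we have $E_{j,l}=f_{j,l}(e)$. Hence condition 2 holds, and the differentials of the $\beta_{j,l}$, $l<k_j$, are invertible triangular combinations of those of the $E_{j,l}$.

Finally, take $V=I+\sum_jV_j$, where $V_j$ maps block $j$ into the last $m_j$ coordinates and is zero on the other blocks. Then $E_{j,l}$ depends only on $V_1,\dots,V_j$. It equals $f_{j,l}(e+V_je)$ when the earlier $V_i$ vanish. The vector $V_je\in\mathbb C^{m_j}$ is arbitrary. By the gradient assumption, the derivative of $(E_{j,l})$ is block triangular with surjective diagonal blocks. This proves condition 3. $\square$

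## 5. A characterization of SOC constraints

### 5.1. Preliminary

Let $\Sigma$ be a smooth piece of rank $m\ge2$, and let $\Sigma_m$ be the open subset with exactly $m$ nonzero curvatures. Write $X$ locally as $z\ge\varphi(\xi)$ in affine coordinates, and put $H(p)=D^2\varphi(p,p)$. Consider the condition
$$D^3\varphi(p,p,p)=3\lambda(p)H(p)\quad\text{for some linear form }\lambda.\tag{14}$$
The following is a version of the Maschke–Pick–Berwald theorem; compare [11]. We include a proof that allows zero curvatures.

**Lemma 5.1.** *Condition (14) holds on every open part of $\Sigma_m$ that lies on a quadric. Conversely, suppose (14) holds in all such charts of $\Sigma_m$. Then $\Sigma$ lies on a quadric, and near each point of $\Sigma$ the set $X$ is given by a strictly feasible constraint $Ax-b\in Q_{m+2}$.*

**Proof.** Let a nonzero quadratic polynomial $g$ vanish on the graph. Differentiating $g(\xi+tp,\varphi(\xi+tp))=0$ three times gives
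$$g_z\,D^3\varphi(p,p,p)+3H(p)\,D^2g\bigl((p,D\varphi\,p),(0,1)\bigr)=0.$$
Since $g_z\ne0$ on a dense part of the graph, (14) follows.

For the converse, note that $\lambda$ is smooth and that $H$, having rank at least two, is squarefree. Put $\mu(p,v)=\partial_v\lambda(p)-\lambda(p)\lambda(v)$. Differentiating (14) shows that $3H(p)\mu(p,\cdot)$ is the differential in $p$ of the quartic
$$S(p)=\tfrac14D^4\varphi(p,p,p,p)-3\lambda(p)^2H(p).$$
By Euler's identity, $H$ divides $S$. It also divides $dS$, so $S$ is a multiple of $H^2$. Thus, for a smooth function $c$,
$$\partial_l\lambda_i=\lambda_i\lambda_l+c\,\varphi_{il}.$$
Cross differentiation gives $(\partial_kc-c\lambda_k)\varphi_{il}=(\partial_lc-c\lambda_l)\varphi_{ik}$. As the rank is at least two, $dc=c\lambda$. Along each line, $(\varphi,D\varphi,D^2\varphi,\lambda,c)$ therefore solves a closed system of ordinary differential equations. Its value at one point determines $\varphi$ nearby.

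Normalize $\varphi(0)=0$ and $D\varphi(0)=0$, and let $H_0,\lambda_0,c_0$ be the data at $0$. The graph defined by
$$g:=2zu-H_0(\xi)=0,\qquad u=1-\lambda_0(\xi)-c_0z/2,$$
satisfies (14). Its expansion
$$z=\tfrac12H_0+\tfrac12H_0\lambda_0+\tfrac12H_0\lambda_0^2+\tfrac18c_0H_0^2+\cdots$$
shows that it has the same data, so it is the graph of $\varphi$. Write $2H_0(\xi)=\|K\xi\|^2$, where $K$ has $m$ rows. Then $X$ is locally given by the strictly feasible constraint $(z+u,z-u,K\xi)\in Q_{m+2}$.

It remains to cover all of $\Sigma$. The homogenization of $g$ has rank $m+2$, so $g$ is irreducible. Hence each component $\Gamma$ of $\Sigma_m$ lies on one such quadric. Let $\bar x\in\Sigma$ be in the closure of $\Gamma$.

If $\nabla g(\bar x)=0$, then $D^2g$ has rank $m+2$. The second fundamental forms $\pm D^2g|_{\nabla g^\perp}/\|\nabla g\|$ of $\Gamma$ would then be unbounded near $\bar x$, which is impossible. So $\bar x$ is a regular point of the quadric, where the second fundamental form has rank $m$. By continuity $\bar x\in\Sigma_m$. Thus $\Gamma$ is open and closed in $\Sigma$, and $\Gamma=\Sigma$. $\square$

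### 5.2. The main results

Put $N_m=3m+1$ for even $m$ and $N_m=3m$ for odd $m$.

**Theorem 5.2.** *Let $\Sigma$ be a smooth piece of rank $m\ge1$. Then $\omega(X,\Sigma)\ge2m+1$. If $m\ge2$, the following are equivalent:*

1. *$\Sigma$ lies on a quadric.*
2. *Near each point of $\Sigma$, the set $X$ is given by a strictly feasible constraint $Ax-b\in Q_{m+2}$.*
3. *Every AVI over $X$ has a local error bound of order $2m+2$ at every solution in $\Sigma$.*
4. *$\omega(X,\Sigma)<N_m$.*

**Proof.** At a point with $m$ nonzero curvatures, choose coordinates as in Proposition 4.1. Let $B_0$ be block diagonal with blocks
$$\begin{pmatrix}j&-2\\1&j\end{pmatrix},\qquad j=1,\dots,\nu,$$
and a zero scalar block if $m$ is odd. The eigenvectors $p=(\mathrm i\sqrt2,1)$ satisfy $p\cdot p\ne0$. So $B_0$ has type $(2,\dots,2)$, and Proposition 4.1 gives the bound $2m+1$.

Now let $m\ge2$. Lemma 5.1 gives $1\Rightarrow2$, and Theorem 3.2 gives $2\Rightarrow3$. Since $2m+2<N_m$, we have $3\Rightarrow4$.

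Suppose statement 1 fails. By Lemma 5.1, (14) fails at a point of $\Sigma_m$. As $H$ is squarefree, there is a complex vector $p$ with $H(p)=0$ and $D^3\varphi(p,p,p)\ne0$. Perturbing $p$ within $\{H=0\}$, we may assume that it is not in the kernel of $H$. Its real and imaginary parts are then $H$-orthogonal and have equal positive $H$-length.

Normalize these two vectors and extend them to $m$ vectors that are $H$-orthonormal. Use these as the $y$-axes, and subtract the affine part of $\varphi$. The cubic term $f_{1,3}$ of $f=\varphi(\cdot,0)$ is then nonzero at some $p\in\mathbb C^m$ with $p\cdot p=0$.

Let $e^{(j)}$ be the vector $(1,-\mathrm i)/\sqrt2$ placed in block $j$. Every nonzero $p$ with $p\cdot p=0$ is a multiple of $Oe^{(j)}$ or of its conjugate, for some $O\in SO(m)$. So none of the analytic functions $O\mapsto f_{1,3}(Oe^{(j)})$ vanishes identically. Since $SO(m)$ is connected, one rotation makes all of them nonzero.

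After this rotation, Lemma 4.2 applies with all $k_j=3$, because $\nabla f_{j,2}(e)=e\ne0$. Proposition 4.1 gives the order $1+6\nu$ for even $m$ and $3+6\nu$ for odd $m$. Both equal $N_m$, so statement 4 fails. $\square$

The dimension of the cone in statement 2 is immaterial. A local description by one cone $Q_d$ of any dimension puts $\Sigma_m$ locally on a quadric, and Lemma 5.1 then gives statement 1.

**Corollary 5.3.** *(a) Let $X\subset\mathbb R^n$, $n\ge3$, be a compact convex body with $C^\infty$ boundary. If $X$ is an ellipsoid, then $2n-1\le\omega(X)\le2n$. Otherwise $\omega(X)\ge N_{n-1}>2n$.*

*(b) Let $X\subset\mathbb R^n$, $n\ge4$, be a pointed closed convex cone with interior points, whose boundary is $C^\infty$ away from the origin. If $X$ is linearly isomorphic to $Q_n$, then $2n-3\le\omega(X)\le2n-2$. Otherwise $\omega(X)\ge N_{n-2}>2n-2$.*

**Proof.** In (a), the boundary is a smooth piece of rank $n-1$. It lies on a quadric only if $X$ is an ellipsoid. In (b), $\operatorname{bd}X\setminus\{0\}$ is a smooth piece of rank $n-2$. If it lies on a quadric, then a compact base of $X$ is an ellipsoid, so $X$ is isomorphic to $Q_n$. The lower bounds now follow from Theorem 5.2. The upper bounds follow from Theorem 3.2, with $d=n+1$ and $d=n$, respectively. $\square$

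For most bodies the loss is much larger.

**Theorem 5.4.** *Let $n\ge3$. Among compact convex bodies in $\mathbb R^n$ with $C^\infty$ boundary, those satisfying*
$$\omega(X)\ge\left\lfloor\frac{(n+1)^2}{2}\right\rfloor-1$$
*contain a set that is open and dense in the $C^\infty$ topology.*

**Proof.** Given a body, choose a boundary point where all $m=n-1$ curvatures are positive, and write the boundary there as $z=f(y)$ with $f$ as in Section 4.1. We arrange the hypotheses of Lemma 4.2 with $k_j=m_j+1$, successively for $j=1,\dots,\nu$.

By the theorems of Bertini and Bézout, general forms of degrees $3,\dots,m_j$ cut the smooth quadric $\{f_{j,2}=0\}\subset\mathbb{CP}^{m_j-1}$ transversally in a nonempty finite set. A general form of degree $m_j+1$ has no zero on that set. Real coefficients with these properties are dense.

We can therefore obtain them by adding to $f$ an arbitrarily small real polynomial $\pi$ in the last $m_j$ variables, with no terms of degree below three. This adds the same $\pi$ to each of $f_1,\dots,f_j$. An orthogonal change of the last $m_j$ variables moves one intersection point to $e$. The hypotheses for $i<j$ are preserved, because the homogeneous parts of $\pi$ and their gradients vanish on block $i$.

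Multiply the total perturbation by a fixed cutoff function supported where the Hessian is positive definite. This gives a smooth convex body arbitrarily close to the original one. By Lemma 4.2 and Proposition 4.1, this body and all nearby bodies have $\omega\ge N$, where
$$N=1+2\sum_{j=1}^\nu(m-2j+3)+2(m-2\nu)=\left\lfloor\frac{(m+2)^2}{2}\right\rfloor-1.\qquad\square$$

## 6. Conclusion

On a smooth convex boundary with at least two curved directions, the worst error bound for AVIs is best exactly when the set is locally defined by one SOC constraint. No value of $\omega(X,\Sigma)$ lies strictly between $2m+2$ and $N_m$, and generic smooth bodies have order at least quadratic in the dimension. We have not determined whether $N_m$ or the generic lower bound is optimal. The lower bounds use general matrices $M$ and are not claimed for monotone problems.
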